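# Neural Tangent Kernel Alignment Is Hard to Optimize over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignment between the neural tangent kernel (NTK) of a graph neural network (GNN) and its training outputs depends on the graph shift operator. Khalafi, Sihag and Ribeiro maximized a lower bound on this alignment and obtained the cross-covariance graph. We ask whether an efficient rule can come close to maximizing the alignment itself. For linear models with two taps, it can. For their two-layer tanh GNN with two taps, it cannot unless NP ⊆ BPP. Among graphs of up to quasi-polynomial norm, it is NP-hard, under randomized reductions, to decide whether the best normalized alignment is $1-o(1)$ or $o(1)$. In the first case, some graph lets one step of gradient descent remove almost all of the training error. In the second, no graph lets polylogarithmically many steps remove a constant fraction. For Frobenius-normalized alignment, the same gap holds with any fixed number $K\ge2$ of taps, and also with ReLU, leaky ReLU and sigmoid activations. Over graphs of operator norm at most one on $n$ nodes, the best tanh alignment is NP-hard to approximate within $n^{2/3-\gamma}$ for every $\gamma>0$.

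## 1 Introduction

NTKs describe the training of wide neural networks by a fixed kernel matrix (Jacot et al., 2018). Gradient descent is fast when the outputs lie near the leading eigenvectors of this matrix (Arora et al., 2019). This suggests a design principle: choose the architecture whose kernel is best aligned with the data.

**Alignment and cross-covariance graphs.** Khalafi, Sihag and Ribeiro (2024), henceforth KSR, applied this principle to the graph shift operator (GSO) of a GNN. They began with the problem of maximizing alignment subject to the stability of gradient descent. They then replaced the objective by a lower bound and the constraint by a norm bound, which led them to the input-output cross-covariance. They left the tightness of their lower bounds open.

The natural improvement would be a graph that can be computed from the data and is provably near-optimal for the true alignment. It could use higher moments, convex relaxations or gradient steps on the GSO. We show that the non-linearity rules out such an improvement in the worst case.

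**Contributions.**

- For linear models with two taps, second moments give an optimal or near-optimal graph (Proposition 1). This elementary fact is our baseline.
- For the two-layer GNN, it is NP-hard to distinguish nearly perfect alignment from nearly zero alignment (Theorem 1). The proof shows that, on the negative instances, even an arbitrary summary of $n^2\,\mathrm{polylog}\,n$ bits does not help to predict the outputs.
- Normalizing the GSO does not make the problem tractable. Under $\|S\|_{\sf op}\le1$, the optimum is hard to approximate within a polynomial factor (Theorem 2).

Appendix A reviews related work and credits the ideas we borrow. Appendix B discusses limitations, and Appendix C contains the proofs.

## 2 Normalized Alignment and Gradient Descent

Consider a dataset $\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^M$ in $\mathbb R^n\times\mathbb R^n$ with $\|\mathbf x_i\|_2\le1$. Let $X,Y$ be the matrices with these columns and $\tilde{\mathbf x},\tilde{\mathbf y}\in\mathbb R^{nM}$ the stacked vectors. The cross-covariance is $C_{XY}=\frac12(XY^{\sf T}+YX^{\sf T})$. A GSO is a real symmetric $n\times n$ matrix $S$, and $\tilde S$ is block diagonal with $M$ copies of $S$.

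We use the model of KSR: an infinitely wide two-layer GNN with $K$ taps per filter, activation $\sigma$, a Gaussian first layer and a trained second layer. With $\mathbf g\sim\mathcal N(0,I_K)$ and $G(S)=\sum_{k<K}g_kS^k$, its NTK and alignment are

$$\Theta(S)=\sum_{k=0}^{K-1}\mathbb E\big[\phi_k\phi_k^{\sf T}\big],\qquad \phi_k=\tilde S^k\sigma\big(G(\tilde S)\tilde{\mathbf x}\big),\qquad \mathcal A(S)=\tilde{\mathbf y}^{\sf T}\Theta(S)\tilde{\mathbf y}.\tag{1}$$

For a single graph filter, the NTK is instead $\sum_{k<K}\tilde S^k\tilde{\mathbf x}\tilde{\mathbf x}^{\sf T}\tilde S^k$. The design problem, which KSR formulate for graph filters, is

$$\max_S\ \mathcal A(S)\quad\text{s.t.}\quad\|\Theta(S)\|_{\sf op}\le\Gamma,\tag{2}$$

where $\Gamma$ is set by the learning rate.

**Definition 1 (Normalized alignment).** We write

$$\mathcal A_{\sf op}(S)=\frac{\mathcal A(S)}{\|\tilde{\mathbf y}\|_2^2\,\|\Theta(S)\|_{\sf op}},\qquad \mathcal A_F(S)=\frac{\mathcal A(S)}{\|\tilde{\mathbf y}\|_2^2\,\|\Theta(S)\|_F}.$$

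The first is the scale-free form of (2). The second is the kernel-target alignment of Cristianini et al. (2001). They satisfy $0\le\mathcal A_F\le\mathcal A_{\sf op}\le1$.

Run kernel gradient descent from zero output with step size $\eta=1/\|\Theta\|_{\sf op}$. The residual after $t\ge1$ steps is $(I-\eta\Theta)^t\tilde{\mathbf y}$. Since $1-2t\lambda\le(1-\lambda)^{2t}\le1-\lambda$ on $[0,1]$, we have, as in Theorem 1 of KSR,

$$1-2t\,\mathcal A_{\sf op}\ \le\ \frac{\text{training error after }t\text{ steps}}{\text{initial training error}}\ \le\ 1-\mathcal A_{\sf op}.\tag{3}$$

## 3 Non-Linearity Makes the Best Graph Hard to Find

### 3.1 Optimal Alignment for Linear Models

**Proposition 1 (GSO in linear models).** *Let $K=2$.*

*(a) Consider a graph filter with $\Gamma>\|X\|_F^2$ and $C_{XY}\ne0$. Let $S_{\sf LS}$ be a symmetric solution of $S_{\sf LS}XX^{\sf T}+XX^{\sf T}S_{\sf LS}=2C_{XY}$. Then a positive multiple of $\Gamma S_{\sf LS}-\mathrm{tr}(C_{XY})I$ solves (2).*

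*(b) For the two-layer GNN with $\sigma(t)=t$, the matrix sign of $C_{XY}$ attains at least $2/3$ of $\max\{\mathcal A(S):\|S\|_{\sf op}\le1\}$.*

The next two subsections show that neither statement has a counterpart for tanh.

### 3.2 Optimal Alignment for GNNs

**Definition 2 (Admissible activation).** An activation $\sigma$ is *admissible* if it is Lipschitz, is not affine, and $|\sigma(t)|/t$ is bounded away from zero on some interval $(0,t_0]$.

This covers tanh, ReLU, leaky ReLU and the sigmoid. Throughout, implicit constants may depend on $K$ and $\sigma$.

**Label cover.** An instance is a bipartite multigraph $(U,V,E)$ with a partial map $\pi_e:[q]\to[q]$ on each edge. A labeling $a:U\cup V\to[q]$ satisfies $e=(u,v)$ if $\pi_e(a(u))=a(v)$. The *value* is the largest fraction of edges satisfied by one labeling. We use Corollary 1.4 of Dinur and Steurer (2014):

> For every constant $C>0$, given an instance of size $L$ with alphabet size at most $L$, it is NP-hard to decide whether its value is $1$ or at most $(\log L)^{-C}$.

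If edges carry weights $w_e$ summing to one, we replace $e$ by $\lfloor2|E|w_e\rfloor$ copies. This preserves value $1$ and at most doubles any other value. We delete isolated vertices and add unused labels until $q+3$ is a perfect square. After enlarging $L$ polynomially, we may assume $q,|E|\le L$.

**The dataset.** Put $N=L^3q|E|$, $n=24N$ and $M=n^3$. The nodes are of five kinds.

- There are $N$ *selector* nodes $b\in[N]$.
- There are $2N$ *address* nodes. Each $p\in U\cup V$ owns a set $\mathcal J_p$ of $L^3q\deg(p)$ of them, so each side owns $N$.
- There are $N$ *mask* nodes, of which $|U|q$ are named $(u,\alpha)\in U\times[q]$.
- There are $16N$ *output* nodes $(b,\omega)\in[N]\times\{\pm1\}^4$.
- There are $4N$ *auxiliary* nodes.

The first three kinds are the $4N$ *input* nodes. Let $\mathbf h$ be the unit vector supported on the output nodes with entries $\omega_1\omega_2\omega_3\omega_4/(4\sqrt N)$.

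Draw a table $R$ with one independent uniform *column* $R_{b,j}\in\{\pm1\}^q$ for each selector $b$ and address $j$. Fix a noise rate $\delta\in(0,1/4)$. A *noisy copy* of a column redraws each coordinate uniformly with probability $\delta$, independently. A sample from the distribution $\mathcal D_R$ is generated as follows.

1. Choose uniformly a selector $b$, an edge $e=(u,v)$, addresses $j\in\mathcal J_u$ and $j'\in\mathcal J_v$, and a sign $y$.
2. Take noisy copies $P$ of $R_{b,j}$ and $P'$ of $R_{b,j'}$. Put $z_\alpha=yP_\alpha P'_{\pi_e(\alpha)}$. If $\pi_e(\alpha)$ is undefined, let $z_\alpha$ be a fresh uniform sign.
3. With $\mathbf e_a$ denoting the standard basis vector at node $a$, output

$$\mathbf x=\frac1{\sqrt{q+3}}\Big(\mathbf e_b+\mathbf e_j+\mathbf e_{j'}+\sum_{\alpha}z_\alpha\mathbf e_{(u,\alpha)}\Big),\qquad\mathbf y=y\,\mathbf h.\tag{4}$$

The dataset consists of $M$ independent samples from $\mathcal D_R$. The inputs are rational unit vectors. Multiplying the outputs by $4\sqrt N$ makes them integral and changes neither normalized alignment.

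A satisfying labeling lets a graph decode $y$ while storing only one sign of each column.

**Lemma 1 (A well-aligned graph).** *Let $K\ge2$ and let $\sigma$ be admissible. There is a constant $c_0$ with the following property. If the value is $1$, then with probability at least $1-e^{-2\delta^2M}$, some GSO with $\|S\|_{\sf op}\le n^{c_0}$ has $\mathcal A_F(S)\ge1-8\delta-1/n$.*

For the converse, we must handle graphs that store arbitrary functions of the table. We measure what they store by entropy $H$, in nats. For a random $P\in\{\pm1\}^k$, define its *deficiency* and its *influences* by

$$\mathrm{def}(P\mid T)=k\ln2-H(P\mid T),\qquad\mathrm{Inf}_\alpha(P)=\mathrm{def}(P_\alpha\mid P_{-\alpha}).$$

Here $T$ is any random variable, and $P_{-\alpha}$ omits coordinate $\alpha$.

**Lemma 2 (Total influence).** *If $P$ is a noisy copy of an arbitrary random $Q\in\{\pm1\}^q$, then $\sum_\alpha\mathrm{Inf}_\alpha(P)\le\mathrm{def}(Q)/\delta$.*

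**Lemma 3 (Information in the masks).** *Let $P,P',y$ be independent, where $P,P'\in\{\pm1\}^q$ and $y$ is a uniform sign. Form $z$ from a partial map $\pi$ as in step 2. Then*

$$I(y;z)\le4\sum_{\alpha\in\mathrm{dom}\,\pi}\mathrm{Inf}_\alpha(P)\,\mathrm{Inf}_{\pi(\alpha)}(P').$$

These two lemmas turn any successful predictor with a short description into a labeling.

**Lemma 4 (Short descriptions do not predict).** *Suppose the value is at most $\zeta>0$. Let $Z$ be any discrete random variable jointly distributed with $R$, and put $\Lambda=1+H(Z)/N^2$. Draw a sample from $\mathcal D_R$, independently of $Z$ given $R$. Then every $\pm1$-valued function $f$ satisfies*

$$\mathbb E\big[y\,f(Z,\mathbf x)\big]\le5\,(\Lambda/\delta)^{1/2}\zeta^{1/4}+2L^{-1/2}.$$

Lemma 4 will control $\mathcal A_F$. The next lemma passes from $\mathcal A_F$ to $\mathcal A_{\sf op}$.

**Lemma 5 (Effective rank).** *Let $\sigma=\tanh$, $K=2$ and $\|\mathbf x_i\|_2=1$ for all $i$. If $\|S\|_{\sf op}\le\nu$, where $\nu\ge n$ is sufficiently large, then $\|\Theta\|_F\le O(\ln^5\nu)\,\|\Theta\|_{\sf op}$.*

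Together, the lemmas give our main result.

**Theorem 1 (GSO in GNNs).** *Fix $K\ge2$, an admissible $\sigma$ and a constant $c\ge2$. Put $\varepsilon=(\ln n)^{-c}$ and $\nu=\exp((\ln n)^c)$. Given a rational dataset with unit-norm inputs, it is NP-hard, under randomized polynomial-time reductions, to distinguish the following cases.*

- ***Yes:*** *some GSO with $\|S\|_{\sf op}\le n^{c_0}$ has $\mathcal A_{\sf op}(S)\ge\mathcal A_F(S)\ge1-\varepsilon$.*
- ***No:*** *every GSO with $\|S\|_{\sf op}\le\nu$ has $\mathcal A_F(S)\le\varepsilon$.*

*For $\sigma=\tanh$ and $K=2$, the No case can be strengthened to $\mathcal A_{\sf op}(S)\le\varepsilon$.*

**Corollary 1.** *Let $\sigma=\tanh$ and $K=2$.*

*(a) Unless NP ⊆ BPP, no randomized polynomial-time rule that outputs GSOs of polynomially bounded norm achieves $\mathcal A_{\sf op}\ge2\varepsilon$ with probability $2/3$ on every Yes dataset.*

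*(b) For a suitable polynomial $\Gamma=\Gamma(n)$, it is NP-hard under randomized reductions to decide whether the value of (2), over $\|S\|_{\sf op}\le\nu$, is at least $(1-\varepsilon)\Gamma\|\tilde{\mathbf y}\|_2^2$ or at most $\varepsilon\Gamma\|\tilde{\mathbf y}\|_2^2$.*

**Remark 1 (Training).** For tanh with two taps, (3) translates the gap into training error. In the Yes case, one step on the right graph leaves at most an $\varepsilon$ fraction of the error. In the No case, $t$ steps on any graph of norm at most $\nu$ remove at most a $2t\varepsilon$ fraction.

### 3.3 Optimal Alignment for Normalized Graphs

The graph in Lemma 1 has large weights, which (2) permits. KSR also study GSOs of bounded norm, and a separate deterministic reduction covers that setting.

**Theorem 2 (Normalized GSO in GNNs).** *Let $\sigma=\tanh$ and $K=2$. For every $\gamma\in(0,2/3)$, it is NP-hard to approximate $\max\{\mathcal A(S):\|S\|_{\sf op}\le1\}$ within a factor $n^{2/3-\gamma}$, or to find a GSO within this factor of the maximum.*

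**Remark 2.** Proposition 1(b) solves the same problem within a factor $3/2$ when tanh is replaced by the identity.

## References

- Y. Abbahaddou. Which graph shift operator? A spectral answer to an empirical question. arXiv:2602.06557, 2026.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. IEEE Trans. Inf. Theory, 2004.
- M. H. Chehreghani. On the complexity of optimal graph rewiring for oversmoothing and oversquashing in graph neural networks. arXiv:2603.26140, 2026.
- N. Cristianini, J. Shawe-Taylor, A. Elisseeff, J. Kandola. On kernel-target alignment. NIPS, 2001.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303, 2021.
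- I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014. arXiv:1305.1979.
- S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550, 2020.
- J. Håstad. Some optimal inapproximability results. J. ACM, 2001.
- S. Hirahara. NP-hardness of learning programs and partial MCSP. FOCS, 2022. ECCC TR22-119.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- S. Khalafi, S. Sihag, A. Ribeiro. Neural tangent kernels motivate cross-covariance graphs in neural networks. ICML, 2024. Theorem numbers refer to arXiv:2310.10791.
- L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory, 1979.
- A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
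- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing, 2007.

## Appendix A: Further Related Work

**Choosing the graph of a GNN.** KSR is the closest earlier work. Abbahaddou (2026) ranks candidate GSOs before training by a different spectral score. Chehreghani (2026) proves NP-hardness of exact rewiring for conductance and spectral-gap objectives, which involve neither the outputs nor the NTK. We know of no earlier hardness result for maximizing NTK alignment over GSOs.

**Hardness of learning.** Goel et al. (2020) prove hardness of training depth-two ReLU networks with a prescribed number of units. Daniely and Vardi (2021) prove hardness of improper learning under a pseudorandomness assumption. The closest in method is Hirahara (2022), who proves NP-hardness of learning short programs. We take from that work the idea of hiding the label behind random tables too large for the hypothesis to store. Its targets are parities, whose descriptions are about as long as one input. A GSO has order $n^2$ entries, so we need a construction that defeats much longer descriptions. The shared address nodes in (4) provide this.

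**Tools.** Step 2 of the sampling procedure has the form of Håstad's (2001) three-query test. A direct Fourier analysis of this test loses a factor exponential in the number of bits stored per column. That number is at least logarithmic here, so we use Lemmas 2 and 3, which lose only a polynomial factor. The interpolation in Lemma 2 is the one behind the area theorem for erasure channels (Ashikhmin et al., 2004). The conditioning step in Lemma 4 follows Montanari (2008) and Raghavendra and Tan (2012). Lemma 1 uses the standard polarization identity for products. Theorem 2 uses orthogonal representations of graphs (Lovász, 1979).

## Appendix B: Discussion

Our results concern worst-case data. They are consistent with the good performance of cross-covariance graphs in the experiments of KSR, and we report no experiments of our own. They show that a near-optimality guarantee for the two-tap tanh GNN needs assumptions on the data or a narrower class of graphs.

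Three limitations remain. The No case of Theorem 1 covers norms up to $\exp(\mathrm{polylog}\,n)$, rather than all real matrices. Its operator-norm form is proved only for tanh with two taps. The datasets in Theorem 2 have very small normalized alignment for every feasible graph, so that theorem gives only a multiplicative gap.

## Appendix C: Proofs

We use four standard facts about entropy.

- **(E1)** Deficiency is non-negative, obeys the chain rule, and does not decrease under further conditioning.
- **(E2)** A random sign $s$ with $m=\mathbb E[s\mid T]$ satisfies $\frac12\mathbb Em^2\le\mathrm{def}(s\mid T)\le\mathbb Em^2$.
- **(E3)** If $X_1,\dots,X_k$ are independent, then $\sum_iI(X_i;Z)\le I(X_1,\dots,X_k;Z)\le H(Z)$.
- **(E4)** By Pinsker's inequality, the means of a $[-1,1]$-valued function under two laws at Kullback-Leibler divergence $d$ differ by at most $\sqrt{2d}$.

### C.1 Proof of Proposition 1

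(a) The subspace $\mathcal V=\{\tilde S\tilde{\mathbf x}:S\text{ symmetric}\}$ contains $\tilde{\mathbf x}$. Let $\mathbf p$ be the projection of $\tilde{\mathbf y}$ onto $\mathcal V$. The equation for $S_{\sf LS}$ is the normal equation of this projection, so $\mathbf p=\tilde S_{\sf LS}\tilde{\mathbf x}\neq0$. Every feasible $S$ has $\mathcal A=\mathbf p^{\sf T}\Theta\mathbf p\le\Gamma\|\mathbf p\|_2^2$.

Put $D=\Gamma I-\tilde{\mathbf x}\tilde{\mathbf x}^{\sf T}\succ0$ and $\mathbf u=D\mathbf p/\sqrt{\mathbf p^{\sf T}D\mathbf p}$. Since $\tilde{\mathbf x}^{\sf T}\mathbf p=\mathrm{tr}\,C_{XY}$, we have $\mathbf u=\tilde S\tilde{\mathbf x}$ for a positive multiple $S$ of the stated matrix. Cauchy-Schwarz gives $\mathbf u\mathbf u^{\sf T}\preceq D$, so $S$ is feasible. Its alignment is $(\tilde{\mathbf x}^{\sf T}\mathbf p)^2+\mathbf p^{\sf T}D\mathbf p=\Gamma\|\mathbf p\|_2^2$.

(b) Write $C=C_{XY}$. By (1),

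$$\mathcal A=(\mathrm{tr}\,C)^2+2(\mathrm{tr}\,SC)^2+(\mathrm{tr}\,S^2C)^2.$$

This is at most $(\mathrm{tr}\,C)^2+3\|C\|_*^2$, where $\|\cdot\|_*$ is the nuclear norm. The sign of $C$ attains at least $(\mathrm{tr}\,C)^2+2\|C\|_*^2$. ∎

### C.2 Proof of Lemma 1

**A product of four signs.** For real $\theta$, define

$$D(\xi)=\sum_{\omega\in\{\pm1\}^4}\omega_1\omega_2\omega_3\omega_4\,\sigma\big(\xi(\theta+\omega_1+\omega_2+\omega_3+\omega_4)\big).$$

This is the fourth difference of $\sigma$ with center $\theta\xi$ and step $2\xi$. If it vanished for all $\theta$ and $\xi$, the continuous function $\sigma$ would be a polynomial. Being Lipschitz, it would be affine. We can therefore fix $\theta$ such that $|D|$ is bounded away from zero on some interval.

Let $a$ satisfy every edge. For each $b'\in[N]$, define five linear forms in $\mathbf x'=\sqrt{q+3}\,\mathbf x$:

$$\ell_0=\sum_{b\in[N]}x'_b,\qquad\ell_1=x'_{b'},\qquad\ell_4=\sum_{u\in U}x'_{(u,a(u))},$$

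$$\ell_2=\sum_{u\in U}\sum_{j\in\mathcal J_u}(R_{b',j})_{a(u)}\,x'_j,\qquad\ell_3=\sum_{v\in V}\sum_{j\in\mathcal J_v}(R_{b',j})_{a(v)}\,x'_j.$$

Let $W$ be the $16N\times4N$ matrix whose row $(b',\omega)$ computes $\theta\ell_0+\sum_{i=1}^4\omega_i\ell_i$ from the input coordinates of $\mathbf x$. We regard $\mathbf h$ as a vector on the output nodes when convenient. Summing over $\omega$ shows that $W^{\sf T}\mathbf h=0$.

Consider a sample with selector $b$. We always have $\ell_0=1$. For $b'\ne b$ we have $\ell_1=0$, so the sum over $\omega_1$ cancels the contribution of $b'$ to $\mathbf h^{\sf T}\sigma(\xi W\mathbf x)$. For $b'=b$ we have $\ell_1=1$ and $\ell_2,\ell_3,\ell_4\in\{\pm1\}$. The substitution $\omega_i\mapsto\omega_i\ell_i$ then gives

$$\mathbf h^{\sf T}\sigma(\xi W\mathbf x)=\frac{D(\xi)}{4\sqrt N}\,\hat y,\qquad\hat y=\ell_2\ell_3\ell_4.\tag{5}$$

Because $\pi_e(a(u))=a(v)$, we have $\hat y=y$ unless the noise flips one of two specified coordinates. This has probability at most $\delta$. By Hoeffding's inequality, with probability at least $1-e^{-2\delta^2M}$, at most $2\delta M$ samples have $\hat y_i\ne y_i$.

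**The graph.** Put $\varrho=\|W\|_{\sf op}\le\mathrm{poly}(n)$ and $W'=(\varrho^2I-W^{\sf T}W)^{1/2}$. Ordering the nodes as input, output and auxiliary, define for $\kappa\ge1$

$$S_0=\begin{pmatrix}0&W^{\sf T}&W'\\W&0&0\\W'&0&0\end{pmatrix},\qquad S=S_0+\kappa\,\mathbf h\mathbf h^{\sf T}.$$

Since $S_0\mathbf h=0$, we have $S^k=S_0^k+\kappa^k\mathbf h\mathbf h^{\sf T}$ for $k\ge1$. Every input satisfies $\mathbf h^{\sf T}\mathbf x=0$ and $S_0^2\mathbf x=\varrho^2\mathbf x$. Hence $G(S)\mathbf x=G(S_0)\mathbf x$, and its restriction to the output nodes is $\xi W\mathbf x$ with

$$\xi=\sum_{k<K,\ k\text{ odd}}g_k\varrho^{k-1}.$$

This is a centered Gaussian with variance between $1$ and $\mathrm{poly}(n)$. By the choice of $\theta$, it follows that $\mu:=\mathbb ED(\xi)^2/(16N)\ge1/\mathrm{poly}(n)$.

Let $\hat{\mathbf y}$ stack the vectors $\hat y_i\mathbf h$. By (5),

$$\phi_{K-1}=\kappa^{K-1}\frac{D(\xi)}{4\sqrt N}\,\hat{\mathbf y}+\tilde S_0^{K-1}\sigma\big(G(\tilde S_0)\tilde{\mathbf x}\big).$$

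The last term and all of $\phi_0,\dots,\phi_{K-2}$ have root mean square norm at most $\kappa^{K-2}\mathrm{poly}(n)$. Therefore

$$\big\|\kappa^{2-2K}\Theta(S)-\mu\,\hat{\mathbf y}\hat{\mathbf y}^{\sf T}\big\|_F\le\mathrm{poly}(n)/\kappa.\tag{6}$$

So there is a $\kappa_0=\mathrm{poly}(n)$ such that every $\kappa\ge\kappa_0$ gives

$$\mathcal A_F(S)\ge(\tilde{\mathbf y}^{\sf T}\hat{\mathbf y}/M)^2-1/n\ge(1-4\delta)^2-1/n\ge1-8\delta-1/n.\qquad∎$$

### C.3 Proof of Lemma 2

Let $\Omega_p\subseteq[q]$ contain each index independently with probability $p$. Put $\psi(p)=\mathbb E_{\Omega_p}\mathrm{def}(Q_{\Omega_p})\ge0$. Differentiating this polynomial and using the chain rule gives

$$\psi'(p)=\sum_\alpha\mathbb E_{\Omega_p}\,\mathrm{def}\big(Q_\alpha\mid Q_{\Omega_p\setminus\{\alpha\}}\big).$$

By (E1), $\psi'$ is non-decreasing. Thus $\delta\psi'(1-\delta)\le\psi(1)-\psi(1-\delta)\le\mathrm{def}(Q)$.

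The noisy copy $P$ agrees with $Q$ on $\Omega=\Omega_{1-\delta}$ and is fresh elsewhere. Revealing $\Omega\setminus\{\alpha\}$ in addition to $P_{-\alpha}$ does not decrease the deficiency of $P_\alpha$. Neither does replacing $P_\alpha$ by $Q_\alpha$, since $P_\alpha$ is $Q_\alpha$ times an independent sign. So $\mathrm{Inf}_\alpha(P)$ is at most the $\alpha$-th term of $\psi'(1-\delta)$. ∎

### C.4 Proof of Lemma 3

Coordinates of $z$ outside the domain of $\pi$ are independent of everything else. By (E1), deleting coordinates of $P$ or $P'$ does not increase the remaining influences. We may therefore assume that $\pi$ is defined everywhere and onto.

In each fiber $F_\beta=\pi^{-1}(\beta)$, fix a representative $\alpha_\beta$. Put

$$s_\beta=P_{\alpha_\beta},\qquad O_\beta=(P_\alpha s_\beta)_{\alpha\in F_\beta\setminus\{\alpha_\beta\}},\qquad w_\beta=s_\beta P'_\beta.$$

Then $z$ is in bijection with $(O,yw)$, and $y$ is independent of $(O,w)$. Using (E1),

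$$I(y;z)=H(yw\mid O)-H(w\mid O)\le\mathrm{def}(w\mid O)\le\sum_\beta\mathrm{def}\big(w_\beta\mid O,s_{-\beta},P'_{-\beta}\big).$$

Let $m_\beta=\mathbb E[s_\beta\mid O,s_{-\beta}]$ and $m'_\beta=\mathbb E[P'_\beta\mid P'_{-\beta}]$. These are independent, and the conditional mean of $w_\beta$ in the last sum is $m_\beta m'_\beta$. By (E2), the $\beta$-th term is at most

$$\mathbb E[m_\beta^2]\;\mathbb E[(m'_\beta)^2]\le4\,\mathrm{def}(s_\beta\mid O,s_{-\beta})\,\mathrm{Inf}_\beta(P').$$

The pair $(O,s_{-\beta})$ carries the same information as $(O_\beta,P_{-F_\beta})$, and $(s_\beta,O_\beta)$ is in bijection with $P_{F_\beta}$. So (E1) gives

$$\mathrm{def}(s_\beta\mid O,s_{-\beta})\le\mathrm{def}(P_{F_\beta}\mid P_{-F_\beta})\le\sum_{\alpha\in F_\beta}\mathrm{Inf}_\alpha(P).$$

Summing over $\beta$ finishes the proof. ∎

### C.5 Proof of Lemma 4

**Making the two sides nearly independent.** Let each of $J^1,\dots,J^{L^3}$ select a uniform address in $\mathcal J_u$ for every $u\in U$. Let $J'$ do the same for $V$. Choose $b\in[N]$ and $s\in[L^3]$ uniformly. All these choices are independent of one another and of $(R,Z)$. Define

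$$A_r=(R_{b,J^r_u})_{u\in U},\qquad A'=(R_{b,J'_v})_{v\in V},$$

$$\mathcal T=\big(Z,b,s,J^1,\dots,J^{L^3},J',A_1,\dots,A_{s-1}\big).$$

Generate the sample using this $b$, an independent uniform edge $e=(u,v)$, and the addresses $j=J^s_u$ and $j'=J'_v$. It has the required joint law with $(R,Z)$. By the chain rule, averaged over $s$,

$$I(A_s;A'\mid\mathcal T)\le H(A')/L^3\le q|V|/L^3\le1/L.$$

Replace the conditional law of $(A_s,A')$ given $\mathcal T$ by the product of its marginals. By (E4), this changes $\mathbb E[yf]$ by at most $2L^{-1/2}$.

**Average deficiency.** For a vertex $p$ and a value of $\mathcal T$, let $d_p$ be the deficiency of the conditional law of the column selected for $p$. The replacement above does not affect $d_p$. We claim that $\mathbb Ed_u\le\Lambda$ and $\mathbb Ed_v\le\Lambda$ for the endpoints of the random edge.

Let $\mathcal T^-$ be $\mathcal T$ with $J^s$ deleted, and write $R_b=(R_{b,j})_j$. The vector $J^s$ is independent of $(\mathcal T^-,R)$. Since $|\mathcal J_u|$ is proportional to $\deg(u)$, the address $J^s_u$ is uniform among the $N$ addresses owned by $U$. Summing over these addresses and applying (E3),

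$$\mathbb Ed_u=\frac1N\sum_jI(R_{b,j};\mathcal T^-)\le\frac1NI(R_b;\mathcal T^-).$$

The arrays $A_1,\dots,A_{s-1}$ contain at most $L^3q|U|\le N$ signs. Applying (E3) again, now over $b$,

$$I(R_b;\mathcal T^-)\le I(R_b;Z\mid b)+N\le H(Z)/N+N.$$

This proves the claim for $u$. For $v$, delete $J'$ instead of $J^s$.

**Extracting a labeling.** Fix the value of $\mathcal T$ and a threshold $D>0$. Call $p$ *good* if $d_p\le D$. Let $\mathrm{Inf}_{p,\alpha}$ be the influences of a noisy copy of its column, under the conditional law. By Lemma 2, a good vertex has $\sum_\alpha\mathrm{Inf}_{p,\alpha}\le D/\delta$.

We can thus label the vertices independently so that each good $p$ receives $\alpha$ with probability at least $\delta\,\mathrm{Inf}_{p,\alpha}/D$. No labeling satisfies more than a $\zeta$ fraction of the edges. Hence

$$\mathbb E_e\Big[\mathbf 1\{u,v\text{ good}\}\sum_{\alpha\in\mathrm{dom}\,\pi_e}\mathrm{Inf}_{u,\alpha}\,\mathrm{Inf}_{v,\pi_e(\alpha)}\Big]\le(D/\delta)^2\zeta.\tag{7}$$

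Given $\mathcal T$ and $e$, the prediction $f(Z,\mathbf x)$ is a function of $z$. By (E4), its correlation with $y$ is at most $\sqrt{2I(y;z)}$, computed under the conditional product law. Lemma 3, (7) and Jensen's inequality bound the contribution of edges with two good endpoints by $\sqrt{8\zeta}\,D/\delta$.

By Markov's inequality, averaging also over $\mathcal T$, the other edges contribute at most $2\Lambda/D$. Taking $D=(\Lambda\delta)^{1/2}\zeta^{-1/4}$ and using $2+\sqrt8<5$ completes the proof. ∎

### C.6 Proof of Lemma 5

Every coordinate of $\phi_0$ has the form $f_{\mathbf z}(\mathbf g)=\tanh(g_0z_0+g_1z_1)$ with $|z_0|\le1$ and $|z_1|\le\nu$. We approximate all these functions in one low-dimensional space.

Put $T=\lceil6\ln\nu\rceil$. The region $|g_0|\le T$, $\nu^{-6}\le|g_1|\le T$ misses Gaussian measure $O(\nu^{-6})$. Partition it into $O(T^3)$ rectangles such that a rectangle centered at $(a_0,a_1)$ has half-widths at most $1/8$ and $|a_1|/(16T)$.

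Consider the complex polydisc with center $(a_0,a_1)$ and radii $1/4$ and $|a_1|/(8T)$. On it, the argument of tanh behaves in one of two ways.

- If $|a_1z_1|\le4T$, its imaginary part has absolute value at most $3/4<\pi/4$.
- If $|a_1z_1|>4T$, its real part has absolute value at least $3T-3/4\ge2$.

In both cases $f_{\mathbf z}$ is holomorphic and bounded by $2$ there. By Cauchy's estimates, its Taylor polynomial of degree less than $T$ in each variable has error at most $16\cdot2^{-T}\le16\nu^{-4}$ on the rectangle.

Let $\mathcal P$ be the space of piecewise polynomials of these degrees that vanish outside the region. It has dimension $O(T^5)$, and every $f_{\mathbf z}$ is within squared Gaussian $L^2$ distance $O(\nu^{-6})$ of it.

Projecting each coordinate of $\phi_0$ orthogonally onto $\mathcal P$ splits the NTK as $\Theta=\Theta_1+\Theta_2$. Both parts are positive semidefinite, and

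$$\mathrm{rank}\,\Theta_1\le2\dim\mathcal P,\qquad\mathrm{tr}\,\Theta_2\le(1+\nu^2)\,nM\cdot O(\nu^{-6})=O(M\nu^{-3}).$$

For $0\le r\le1$ we have $|\tanh(rt)|\ge r|\tanh t|$. Each preactivation is a centered Gaussian with standard deviation at least $|z_0|$, so

$$\mathrm{tr}\,\Theta\ge\mathbb E\|\phi_0\|_2^2\ge\|\tilde{\mathbf x}\|_2^2\;\mathbb E\tanh^2g_0=\Omega(M).$$

For large $\nu$, it follows that $\|\Theta\|_F\le\mathrm{tr}\,\Theta\le2\,\mathrm{tr}\,\Theta_1\le4\dim\mathcal P\cdot\|\Theta\|_{\sf op}$. ∎

### C.7 Proof of Theorem 1

Note that $\ln n=\Theta(\log L)$ and $\ln\nu=1/\varepsilon$. Apply the Dinur-Steurer result with $C=61c$, so that negative instances have value at most $\zeta=\varepsilon^{60}$ for large $L$. Let $\delta$ be a power of two in $[\varepsilon/20,\varepsilon/10]$. The dataset can be sampled in polynomial time, up to negligible statistical error.

If the value is $1$, Lemma 1 gives the Yes case with probability $1-o(1)$. Suppose from now on that the value is at most $\zeta$.

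**A finite set of graphs.** Let $\|S\|_{\sf op}\le\nu$. Some coordinate of $\mathbf x_1$ has absolute value at least $n^{-1/2}$. The corresponding diagonal entry of $\Theta(S)$ is at least $\mathbb E\sigma(rg_0)^2$ for some $r\in[n^{-1/2},K\nu^K]$. By admissibility, this is $\Omega(\min\{r^2,1/r\})$. Together with the Lipschitz property of $\sigma$, this gives, on the ball of radius $\nu$,

$$\nu^{-O(1)}\le\|\Theta(S)\|_F\le\nu^{O(1)},\qquad\|\Theta(S)-\Theta(S')\|_F\le\nu^{O(1)}\|S-S'\|_{\sf op}.$$

These bounds hold for every outcome of the sampling. Hence the ball has a net $\mathcal S$, fixed in advance, with $\ln|\mathcal S|=O(n^2\ln\nu)$, such that moving to the nearest net point changes $\mathcal A_F$ by at most $\varepsilon^7$. Let $S^*$ maximize $\mathcal A_F$ over $\mathcal S$ for the sampled dataset.

**From alignment to prediction.** The $(i,i')$ block of $\Theta(S^*)$ depends only on $S^*$, $\mathbf x_i$ and $\mathbf x_{i'}$. Let $k(\mathbf x_i,\mathbf x_{i'})$ be its quadratic form at $\mathbf h$. Let $\rho$ be the power of two with $\rho/2<\|\Theta(S^*)\|_F/M\le\rho$. Choose $i,i'\in[M]$ uniformly and independently of everything else, and put

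$$Z=(S^*,\rho,\mathbf x_{i'},y_{i'}),\qquad p_Z(\mathbf x)=y_{i'}\,k(\mathbf x,\mathbf x_{i'})/\rho.$$

Then $H(Z)=O(n^2/\varepsilon)$. Since $\|\tilde{\mathbf y}\|_2^2=M$, averaging over $i$ and $i'$ gives

$$\mathbb E[y_i\,p_Z(\mathbf x_i)]=\mathbb E\frac{\mathcal A(S^*)}{M^2\rho}\ge\tfrac12\mathbb E\mathcal A_F(S^*),\qquad\mathbb E\,p_Z(\mathbf x_i)^2\le\mathbb E\frac{\|\Theta(S^*)\|_F^2}{M^2\rho^2}\le1.$$

Let $m=\mathbb E[y_i\mid Z,\mathbf x_i]$, and let $f(Z,\mathbf x_i)\in\{\pm1\}$ be its sign, defined arbitrarily where $m$ is zero or undefined. By Cauchy-Schwarz and $m^2\le|m|$,

$$\tfrac14\big(\mathbb E\mathcal A_F(S^*)\big)^2\le\mathbb Em^2\le\mathbb E[y_i\,f(Z,\mathbf x_i)].\tag{8}$$

**From a training sample to a fresh sample.** Given $R$, the $M$ samples are independent. By (E3), their conditional mutual informations with $Z$ given $R$ sum to at most $H(Z)$. By convexity, the law of $(R,Z,\mathbf x_i,y_i)$ is therefore within Kullback-Leibler divergence $H(Z)/M=O(1/(\varepsilon n))$ of the law with a fresh sample.

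Apply (E4) and then Lemma 4, with $\Lambda=O(1/\varepsilon)$:

$$\mathbb E[y_i\,f(Z,\mathbf x_i)]\le O\big(\varepsilon^{-1}\zeta^{1/4}+L^{-1/2}+(\varepsilon n)^{-1/2}\big)=O(\varepsilon^{14}).$$

By (8), $\mathbb E\mathcal A_F(S^*)=O(\varepsilon^7)$. Markov's inequality shows that, with probability $1-o(1)$, every GSO in the ball has $\mathcal A_F(S)\le2\varepsilon^{13/2}\le\varepsilon$.

For tanh with $K=2$, Lemma 5 then gives $\mathcal A_{\sf op}(S)\le O(\varepsilon^{-5})\cdot2\varepsilon^{13/2}\le\varepsilon$ for large $n$. ∎

### C.8 Proof of Corollary 1

(a) If $\|S\|_{\sf op}\le\mathrm{poly}(n)$, each entry of $\Theta(S)$ is a Gaussian average of a polynomially bounded function. Also $\|\Theta(S)\|_{\sf op}\ge1/\mathrm{poly}(n)$, by the diagonal bound in C.7. So sampling estimates $\mathcal A_{\sf op}(S)$ within $\varepsilon/3$, with high probability, in polynomial time. Running the rule and estimating the alignment of its output would distinguish the two cases of Theorem 1.

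(b) In the No case, every feasible GSO has $\mathcal A\le\varepsilon\Gamma\|\tilde{\mathbf y}\|_2^2$. In the Yes case, consider the graphs of C.2 for $\kappa\ge\kappa_0$. Their NTK norm is continuous in $\kappa$ and is bounded by a fixed polynomial at $\kappa_0$. By (6), it is at least $\kappa^2/\mathrm{poly}(n)$. For a sufficiently large polynomial $\Gamma$, it therefore equals $\Gamma$ at some polynomially bounded $\kappa\ge\kappa_0$. That graph has $\mathcal A\ge(1-\varepsilon)\Gamma\|\tilde{\mathbf y}\|_2^2$. ∎

### C.9 Proof of Theorem 2

For every $\gamma>0$, approximating the independence number $\mathrm{ind}(\mathcal H)$ of an $m$-vertex graph $\mathcal H$ within $m^{1-\gamma}$ is NP-hard (Zuckerman, 2007). We may assume that $m$ is large.

**The dataset.** Put $r=m\lceil3\sqrt{\ln m}\rceil$, and let $d$ be the odd number in $\{r^2,r^2+1\}$. Give each vertex $b$ of $\mathcal H$ a set of $r^2$ nodes. Each edge supplies $r^2/m$ nodes shared by its two endpoints, and the remaining nodes of each set are private.

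Let $\mathbf u_b$ equal $1/r$ on the set of $b$ and zero elsewhere. These are unit vectors. Their inner product is $1/m$ for adjacent vertices and $0$ for distinct non-adjacent ones. Add one new node for each $b$, with basis vector $\mathbf e_b$, and pad with unused nodes so that $n=m+mr^2=O(m^3\ln m)$.

With $\tau=2^{-d^2}$, take the samples

$$\mathbf x_{b,s}=\tau(2s-d)\,\mathbf u_b,\qquad\mathbf y_{b,s}=(-1)^{d-s}\binom ds\mathbf e_b,\qquad b\in[m],\ 0\le s\le d.$$

They have polynomial bit length, and the inputs have norm at most one.

**Isolating degree $d$.** Define $\Delta(t)=\sum_s(-1)^{d-s}\binom ds\tanh(\tau(2s-d)t)$. By the mean value theorem for finite differences, $\Delta(t)=(2\tau t)^d\tanh^{(d)}(t')$ for some $|t'|\le d\tau|t|$.

Since $d$ is odd, $\tanh^{(d)}(0)$ is a non-zero integer. Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,t|\le\pi/4$, Cauchy's estimate gives $|\tanh^{(d+1)}|\le(d+1)!\,(4/\pi)^{d+1}$ on the real line. With $C_0=(2\tau)^d\tanh^{(d)}(0)$, we obtain

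$$\big|\Delta(t)/C_0-t^d\big|\le2^{-d}|t|^{d+1}.\tag{9}$$

Let $\|S\|_{\sf op}\le1$, and for each node $a$ put $\mathbf z_{ab}=((\mathbf u_b)_a,(S\mathbf u_b)_a)$. Then $\mathcal A=\mathbb EF_0^2+\mathbb EF_1^2$, where

$$F_k=\sum_{b\in[m]}\sum_a(S^k)_{ab}\,\Delta(\langle\mathbf g,\mathbf z_{ab}\rangle).$$

Write $\|\cdot\|$ for the Gaussian $L^2$ norm divided by $C_1=|C_0|(\mathbb Eg_0^{2d})^{1/2}$, so that $\|C_0\langle\mathbf g,\mathbf z\rangle^d\|=\|\mathbf z\|_2^d$. The vectors $\mathbf e_b$ and $\mathbf u_b$ are orthonormal, and $\|S\mathbf e_a\|_2\le1$. Bessel's inequality therefore gives

$$\|\mathbf z_{ab}\|_2^2\le1+r^{-2}-S_{ab}^2.\tag{10}$$

By (9) and (10), replacing $\Delta(t)$ by $C_0t^d$ changes each $\|F_k\|$ by at most $2mn2^{-d}\sqrt{2d+1}=o(1)$.

**The term $F_1$ is negligible.** For each $b$ we have $\sum_a\|\mathbf z_{ab}\|_2^2\le2$, so at most three nodes $a$ have $\|\mathbf z_{ab}\|_2^2>1/2$. For these nodes, (10) gives

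$$|S_{ab}|\,\|\mathbf z_{ab}\|_2^d\le2|S_{ab}|\,e^{-dS_{ab}^2/2}\le2/\sqrt d.$$

Thus $\|F_1\|\le6m/\sqrt d+mn2^{-d/2}+o(1)=o(1)$, because $d\ge9m^2\ln m$.

**The term $F_0$ counts an independent set.** Put $t_b=\mathbf e_b^{\sf T}S\mathbf u_b$. Then $\mathbf z_{bb}=(0,t_b)$, so $\|F_0\|=|\sum_bt_b^d|+o(1)$.

Let $B=\{b:|t_b|>1-1/(8m^2)\}$ and $s_b=\mathrm{sign}(t_b)$. For $b\in B$, both $\|\mathbf u_b-s_bS\mathbf e_b\|_2$ and $\|S\mathbf u_b-s_b\mathbf e_b\|_2$ are at most $\sqrt{2-2|t_b|}<1/(2m)$. For distinct $b,b'\in B$, it follows that

$$\langle\mathbf u_b,\mathbf u_{b'}\rangle=\langle\mathbf u_b-s_bS\mathbf e_b,\mathbf u_{b'}\rangle+s_b\langle\mathbf e_b,S\mathbf u_{b'}-s_{b'}\mathbf e_{b'}\rangle<1/m.$$

So $B$ is independent. Each $b\notin B$ has $|t_b|^d\le e^{-d/(8m^2)}\le1/m$. Hence

$$\sqrt{\mathcal A(S)}/C_1\le|B|+1+o(1)\le\mathrm{ind}(\mathcal H)+1+o(1).\tag{11}$$

Conversely, let $B^*$ be a maximum independent set. The GSO $S=\sum_{b\in B^*}(\mathbf e_b\mathbf u_b^{\sf T}+\mathbf u_b\mathbf e_b^{\sf T})$ has norm one. It has $t_b=1$ on $B^*$ and $t_b=0$ elsewhere, so $\sqrt{\mathcal A(S)}/C_1\ge\mathrm{ind}(\mathcal H)-o(1)$.

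The maximum alignment is therefore within a constant factor of $C_1^2\,\mathrm{ind}(\mathcal H)^2$, and $C_1^2$ is a rational number computable in polynomial time. An approximation within $n^{2/3-\gamma}$ would determine $\mathrm{ind}(\mathcal H)$ within $O(n^{1/3-\gamma/2})\le m^{1-\gamma}$. Given a GSO within that factor of the maximum, (11) shows that its set $B$, or a single vertex if $B$ is empty, achieves the same ratio. ∎
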